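# Second-Order Discretization of Continuous Action Spaces in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensive-form games with continuous moves are commonly solved by restricting each interval to a grid. Kroer and Sandholm (2015) bounded the resulting equilibrium error. With $k$ points per interval, their bound is of order $1/k$. We show that the correct order depends on how many players know a move. We prove a sharper bound for general-sum games with any number of players. In smooth games it charges only $O(1/k^2)$ for a move known to at most one player, whether a player or nature makes it.

For a class of smooth games with $P$ such moves and $S$ moves known to several players, we show that the optimal worst-case error with $N$ points in total is $\Theta(dN^{-1/d})$, where $d=S+P/2$. The earlier bound gives $S+P$ in place of $d$. Our lower bound covers game-dependent discretizations and randomized mappings. Finally, we answer a question of Kroer and Sandholm by showing that randomized mappings can be provably better than all deterministic ones.

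**Keywords:** extensive-form games; abstraction; discretization; action translation; lower bounds

## 1. INTRODUCTION

Many sequential interactions involve real-valued quantities, such as transmission powers, effort levels, private costs, and sensor readings. The standard equilibrium-finding algorithms need a finite tree. One therefore replaces each interval by a grid, solves the finite game, and maps the solution back. The tree grows with the product of the grid sizes along a path, so the rate at which the error decreases determines which games can be solved. The analysis is delicate, because refining an abstraction can make its equilibria more exploitable [19].

Kroer and Sandholm [12, Theorem 2] gave the first general guarantee for this procedure. It adds up payoff errors, errors in nature's probabilities, and errors in the beliefs at information sets. For Lipschitz games it is first order in the grid spacing. They left open whether mapping real actions to the grid at random could give better guarantees.

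We strengthen their theorem and determine the optimal rate. Call a continuous move *private* if at most one player ever learns its exact value, and *shared* otherwise. Other players may still receive noisy signals about a private move. Our main result, Theorem 2, needs no regularity assumptions. One special case is the strategy-independent form of the bound in [12], with the information-set term removed and the nature term halved. In smooth games the theorem makes the contribution of every private move quadratic in the grid spacing (Corollary 3). This holds for every equilibrium of the finite game, with no assumption of concavity, uniqueness, or continuity of strategies.

We then turn to choosing the discretization. Theorem 4 gives an explicit grid and a lower bound that matches it up to an absolute constant. It shows that neither privacy nor smoothness can be dropped from the quadratic rate. Proposition 5 gives a game in which a randomized mapping is lossless with two points, while every deterministic mapping with $k$ points has error at least $1/(4k)$.

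Two lines of research are closest to ours. The first is abstraction with solution-quality bounds, developed for stochastic games by Sandholm and Singh [18] and for extensive-form games by Kroer and Sandholm [11, 12, 13, 14]. The most general framework [14] decomposes the error exactly, but in terms of the strategies played. The a priori bounds in this line compare real and abstract payoffs leaf by leaf, which gives first-order rates on a grid. For Bayesian games, Huang and Zhu [9] prove convergence under discretization. Bichler et al. [2] prove a first-order bound for single-object auctions, whose discontinuous payoffs lie outside our smooth class.

The second is second-order approximation in optimization. Mean-preserving random rounding underlies the Edmundson–Madansky bound [15], barycentric scenario trees [6], and dual quantization [17], and we borrow it from there. Quadratic losses are also known for coarse mechanisms [20, 3] and for single-agent control with finitely many actions [16]. To our knowledge, no earlier work gives a second-order equilibrium bound for general multi-stage games with continuous signals, or identifies the optimal exponent in terms of who knows each move.

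## 2. EXTENSIVE-FORM GAMES

A game $\Gamma$ has players $1,\dots,n$ and stages $1,\dots,T$. The stages in $\mathcal H_i$ belong to Player $i$, and those in $\mathcal H_0$ belong to nature. A play is a sequence of moves $x=(x_1,\dots,x_T)$, and $x_{<t}$ is the history before stage $t$. Player $i$ has a Borel payoff $u_i(x)\in[0,W]$. In zero-sum examples we omit the constant that makes payoffs nonnegative.

### 2.1 Continuous action spaces

A stage is *finite* if its set of moves is finite, and *continuous* if its set of moves is $[0,1]$. At $t\in\mathcal H_0$, nature draws from a jointly Borel density $p_t(\cdot\mid x_{<t})$ with respect to counting or Lebesgue measure.

A player about to move sees a *label*, which is a function of the earlier moves at finite stages. She also sees the moves at a set of earlier continuous stages, and this set is determined by the label. We assume perfect recall: her label determines her earlier labels and finite moves, and she continues to see every continuous move that she has made or seen.

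**Definition 1.** A continuous stage $t$ is *known* to a player if she moves at $t$, or sees $x_t$ at some later label. It is *private* if it is known to at most one player, and *shared* otherwise. A continuous nature stage $t$ is *transparent* if, whenever a player sees $x_t$, her label and the continuous moves before $t$ that she sees determine $p_t(\cdot\mid x_{<t})$.

The games of [12] are parameterized copies of a finite prototype tree. We read Definition 1 of that paper as its information-set mapping requires: an information set either hides a continuous move or reveals it exactly. Such a game takes our form once each interval of the prototype has its own stage and the tree is padded with irrelevant moves. That definition also forces a player who sees a move to know the node at which it was made, so all its continuous nature stages are transparent. We do not impose this restriction. In particular, we allow correlated private signals.

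### 2.2 Equilibrium notions

As in Aumann [1], a strategy is a Borel rule that chooses moves from the player's information and a private random seed. Seeds are independent across players, and fixing a seed gives a pure strategy. Let $U_i$ denote expected payoff. The regret of Player $i$ is
$$\operatorname{reg}_i(\sigma)=\sup_\tau U_i(\tau,\sigma_{-i})-U_i(\sigma),$$
measured in the game to which the profile $\sigma$ belongs. The *error* of $\sigma$ is $\max_i\operatorname{reg}_i(\sigma)$. An $\epsilon$-Nash equilibrium is a profile with error at most $\epsilon$.

### 2.3 Discretization mapping and error terms

A discretization gives each continuous stage a finite grid $G_t\subset[0,1]$ and a Borel, possibly randomized, mapping $g_t:[0,1]\to G_t$ that fixes grid points. When $g_t$ is deterministic, $g_t^{-1}(a)$ is the *cell* of $a$. The finite game $\Gamma'$ restricts moves to the grids and keeps the payoffs and observation rules. Nature's probabilities on a grid may be arbitrary. Unless stated otherwise, they are the masses of the cells.

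The *midpoint grid* divides $[0,1]$ into $k$ cells of length $h=1/k$ and maps them to their midpoints $m_1<\dots<m_k$. The *linear mapping* sends a point $\lambda a+(1-\lambda)b$ between adjacent grid points to $a$ with probability $\lambda$, and to $b$ otherwise.

**Definition 2.** A set $B$ of continuous stages is *admissible* if $g_t$ is deterministic for $t\notin B$, and each $t\in B$ is one of the following.

1. A player stage known to at most one player besides the mover, called the *observer*. Its grid contains $0$ and $1$ and has largest gap $h_t$, and $g_t$ is the linear mapping.
2. A private nature stage, with a midpoint grid of spacing $h_t$ and cell masses as probabilities.

Let $\Gamma_B$ be the game in which only the stages in $B$ are discretized. The stages outside $B$ will be charged to first order, and those in $B$ to second order.

**First-order terms.** For a play or history $x$ of $\Gamma_B$, let $g(x)$ apply $g_t$ at every continuous stage outside $B$. Define a kernel $\hat p_t(\cdot\mid x_{<t})$ as follows. Draw $a$ as nature would in $\Gamma'$ after $g(x_{<t})$. If $t$ is continuous and outside $B$, replace $a$ by a random point of its cell. This point follows $p_t(\cdot\mid x_{<t})$ conditioned on the cell if $t$ is transparent, and is uniform on the cell otherwise. If the cell is null for the relevant measure, keep $a$. Set
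$$\epsilon_i^R=\sup_\sigma \mathbb E_\sigma\,|u_i(x)-u_i(g(x))|,\qquad
\epsilon^0=\sup_\sigma\mathbb E_\sigma\sum_{t\in\mathcal H_0}\|p_t(\cdot\mid x_{<t})-\hat p_t(\cdot\mid x_{<t})\|_1 .$$
Here the profiles and the kernels $p_t$ are those of $\Gamma_B$, and $\|\cdot\|_1$ is the variation norm. Both terms vanish if $B$ contains every continuous stage.

**Second-order terms.** Let $t\in B$. Fix a history $x_{<t}$ and a pure profile of $\Gamma$ whose decision rules ignore the coordinate $x_t$. Let $v(z)$ be Player $i$'s expected payoff after $(x_{<t},z)$. We call $v$ a *slice*. The variable $z$ affects a slice only through the payoffs and nature's later probabilities.

For $z=\lambda a+(1-\lambda)b$ with $\lambda\in[0,1]$, write
$$\Delta(v)=v(b)-v(a),\qquad R(v)=v(z)-\lambda v(a)-(1-\lambda)v(b).$$
Then
$$v(z)-v(a)=R(v)+(1-\lambda)\Delta(v),\qquad v(z)-v(b)=R(v)-\lambda\Delta(v).\tag{1}$$
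Taking suprema over slices, over $\lambda$, and over $|a-b|\le h_t$, define
$$\omega_{t,i}=\sup|\Delta(v)|,\qquad \Omega_{t,i}=\sup|R(v)|.$$
For a player stage, also define $\Lambda_t=\sup|\Delta(v)-\Delta(\tilde v)|$. Here $v$ and $\tilde v$ are slices of the mover, at the same history, whose profiles differ only in the observer's strategy. If there is no observer, then $\Lambda_t=0$.

For a nature stage, write $p=p_t(\cdot\mid x_{<t})$ and $h=h_t$. Let $\mu_1,\dots,\mu_k$ be the cell masses, and put $\mu_0=\mu_{k+1}=0$. Let $\bar p$ equal $\mu_j/h$ on cell $j$. Let $\varphi_j$ be the function that equals $1$ at $m_j$ and $0$ at the other midpoints, is linear between consecutive midpoints, and is constant on $[0,m_1]$ and on $[m_k,1]$. Each $\varphi_j$ has integral $h$, so $q=\sum_j\mu_j\varphi_j/h$ is a probability density. Define
$$\alpha_t=\sup_{x_{<t}}\tfrac12\|p-q\|_1,\qquad
\beta_t=\sup_{x_{<t}}\max\Big\{\|p-\bar p\|_1,\ \tfrac12\sum_{j=0}^k|\mu_{j+1}-\mu_j|\Big\}.$$

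### 2.4 Strategy mapping

To *lift* a profile $\sigma'$ of $\Gamma'$, each player replaces every continuous move $x_t$ that she sees by $g_t(x_t)$, and then follows $\sigma'$. If $g_t$ is randomized, she draws its value once, privately, and remembers it. Her own moves always lie on the grids.

We first lift only as far as $\Gamma_B$. The proof uses a coupling in the style of the simulation lemma [10].

**Proposition 1.** *If $\sigma$ is the lift of $\sigma'$ to $\Gamma_B$, then*
$$\operatorname{reg}_i(\sigma)\le\operatorname{reg}_i(\sigma')+2\epsilon_i^R+W\epsilon^0 .$$

*Proof.* Let $\hat\Gamma$ be $\Gamma_B$ with the kernels $\hat p_t$ in place of $p_t$. Run any profile in both games with the same seeds, coupling nature's draws maximally for as long as the histories agree. The plays differ with probability at most $\epsilon^0/2$. Hence
$$\big|\mathbb E_{\Gamma_B}u_i(x)-\mathbb E_{\hat\Gamma}u_i(g(x))\big|\le\epsilon_i^R+W\epsilon^0/2.\tag{2}$$
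Under $\sigma$, the rounded play $g(x)$ of $\hat\Gamma$ has the law of the play of $\sigma'$. For each deviation $\tau$, we construct a strategy $\tau'$ such that the same relation holds between $(\tau,\sigma_{-i})$ and $(\tau',\sigma'_{-i})$. Two applications of (2) then prove the proposition.

In $\hat\Gamma$, generate the point within the cell at stage $t$ from an independent uniform variable $\xi_t$ by the quantile transform. The seed of $\tau'$ consists of the seed of $\tau$ and all the $\xi_t$. From this seed and her information about $g(x)$, Player $i$ can compute each $x_t$ that she sees in $\hat\Gamma$. This follows by induction on $t$:

- If $t\in B$, or if an opponent moves at $t$, then $x_t=g(x)_t$.
- If she moves at $t$, perfect recall and the induction hypothesis give her information at $t$, and she applies $\tau$.
- Otherwise $x_t$ is determined by $g(x)_t$, by $\xi_t$, and, when $t$ is transparent, by $p_t(\cdot\mid x_{<t})$. Transparency and the induction hypothesis let her compute that density.

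Let $\tau'$ perform this computation, ask $\tau$ for a move, and play the rounded move. Given the past and all the seeds, nature's rounded moves have their probabilities from $\Gamma'$. The opponents react only to $g(x)$. The two laws therefore agree. □

## 3. OVERVIEW OF OUR APPROACH

It remains to pass from $\Gamma_B$ to $\Gamma$. We restore the stages of $B$ one at a time. At each step we show that a deviation in the finer game can be imitated in the coarser one.

A deviator can imitate her own real move by rounding it without bias. The first-order error then cancels, unless an observer's reaction changes the slope of her payoff. This is what $\Lambda_t$ measures.

A signal from nature needs a different argument. The imitation in Proposition 1 draws a fictitious signal from the observed cell. This gives a first-order loss, because the deviator may behave differently in the two halves of the cell. We instead use two couplings of the real and abstract signals. For lifted strategies, the abstract signal is nearly the conditional mean of the real one. For a deviator, we draw the fictitious signal from the wider density $\varphi_j/h$, so that it is nearly the conditional mean of the abstract one. In each case we average over the variable that no decision rule uses. The second coupling crosses cell boundaries, which is why nobody else may see the signal.

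## 4. DISCRETIZATION QUALITY BOUNDS

**Theorem 2.** *Consider any game $\Gamma$, any discretization, and any admissible set $B$. If $\sigma$ is the lift to $\Gamma$ of a profile $\sigma'$ of $\Gamma'$, then for every player $i$,*
$$\operatorname{reg}_i(\sigma)\le\operatorname{reg}_i(\sigma')+2\epsilon_i^R+W\epsilon^0+\sum_{t\in B}\delta_{t,i},$$
*where*
$$\delta_{t,i}=\begin{cases}
\Omega_{t,i}+\Lambda_t/4&\text{if }t\in\mathcal H_i,\\
2\Omega_{t,i}+2\beta_t\omega_{t,i}+W\alpha_t&\text{if }t\in\mathcal H_0,\\
0&\text{otherwise.}
\end{cases}$$

*Proof.* Fix $t\in B$. Let $\Gamma^-$ be the game in which the stages of $B$ before $t$ are discretized, and let $\Gamma^+$ also discretize $t$. In both games the stages after $t$ are those of $\Gamma$. We show that if $\sigma^-$ is the lift to $\Gamma^-$ of any profile $\sigma^+$ of $\Gamma^+$, then
$$\operatorname{reg}_i(\sigma^-)\le\operatorname{reg}_i(\sigma^+)+\delta_{t,i}.\tag{3}$$
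Lifts compose, so the theorem follows by applying Proposition 1 and then (3) to the stages of $B$ from last to first.

We drop the subscripts $t,i$ from the error terms. In every comparison below, the two profiles agree before stage $t$. We may therefore condition on $x_{<t}$ and on all seeds, apart from the randomness introduced for stage $t$. To *feed* a value to a strategy means to substitute that constant for $x_t$ in its decision rules. Feeding constants to all players who know stage $t$ produces a slice.

*Player stages.* If the mover follows her lifted strategy, then $x_t\in G_t$ and $g_t$ has no effect. Thus $\sigma^-$ and $\sigma^+$ give the same payoffs. A deviation by any other player also has the same payoff in both games. This proves (3) for $t\notin\mathcal H_i$.

Now let $i$ be the mover, and let $\tau$ be a deviation in $\Gamma^-$. Define $\tau^+$ to compute the move $z$ that $\tau$ would make at $t$, play $g_t(z)$, and continue as $\tau$ would after $z$. Perfect recall lets her recompute $z$ later.

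Write $z=\lambda a+(1-\lambda)b$ with $a,b$ adjacent in $G_t$. For $y\in\{a,b\}$, let $v_y$ be the slice obtained by feeding $z$ to $\tau$ and $y$ to the observer's strategy in $\sigma^+$. The conditional payoff of $\tau$ is $\lambda v_a(z)+(1-\lambda)v_b(z)$. That of $\tau^+$ is $\lambda v_a(a)+(1-\lambda)v_b(b)$. By (1), their difference is
$$\lambda R(v_a)+(1-\lambda)R(v_b)+\lambda(1-\lambda)\big(\Delta(v_a)-\Delta(v_b)\big)\le\Omega+\Lambda/4 .$$
This proves (3) for the mover.

*Nature stages: lifted profiles.* We first show that every profile $\pi^+$ of $\Gamma^+$ and its lift $\pi^-$ satisfy
$$|U_i(\pi^-)-U_i(\pi^+)|\le\Omega+\beta\omega.\tag{4}$$
Let $C_j$ be cell $j$, and let $w_j$ be the slice obtained by feeding $m_j$ to $\pi^+$. The conditional difference of payoffs is
$$\sum_j\int_{C_j}p(s)\,[w_j(s)-w_j(m_j)]\,ds .$$
Replacing $p$ by $\bar p$ changes this by at most $\beta\omega$. After the replacement, pair $s$ with its reflection $2m_j-s$. The average of the two brackets has absolute value at most $\Omega$. This proves (4).

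If $t$ is not known to Player $i$, each of her deviations is a strategy of $\Gamma^+$ and is its own lift. Applying (4) with and without the deviation gives (3).

*Nature stages: a deviator who knows the stage.* Suppose that $t$ is known to Player $i$, and hence to nobody else. Given a deviation $\tau$ in $\Gamma^-$, define $\tau^+$ as follows. Until she sees $x_t$, she follows $\tau$. When she first sees $x_t=m_j$, she draws $s$ with density $\varphi_j/h$, and from then on follows $\tau$ as though $x_t=s$.

Let $v_s$ be the slice obtained by feeding $s$ to $\tau$. The function $(s,z)\mapsto v_s(z)$ is Borel. The conditional payoffs of $\tau$ and $\tau^+$ are, respectively,
$$\int_0^1p(s)v_s(s)\,ds\qquad\text{and}\qquad\int_0^1\sum_j\frac{\mu_j}{h}\varphi_j(s)v_s(m_j)\,ds .$$
Their difference equals
$$\int_0^1(p(s)-q(s))\,v_s(s)\,ds+\int_0^1\sum_j\frac{\mu_j}{h}\varphi_j(s)\,[v_s(s)-v_s(m_j)]\,ds.\tag{5}$$
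The first integral is at most $W\alpha$, since $p$ and $q$ are probability densities and $0\le v_s\le W$.

For the second integral, take $s\in[m_j,m_{j+1}]$ and put $a=m_j$, $b=m_{j+1}$, and $\lambda=\varphi_j(s)$. Then $s=\lambda a+(1-\lambda)b$, and by (1) the integrand is
$$q(s)R(v_s)+\lambda(1-\lambda)\frac{\mu_j-\mu_{j+1}}{h}\Delta(v_s)\le q(s)\Omega+\frac{|\mu_j-\mu_{j+1}|}{4h}\,\omega .$$
The intervals $[0,m_1]$ and $[m_k,1]$ contribute at most $\omega\mu_1/2$ and $\omega\mu_k/2$. The second integral is therefore at most $\Omega+\beta\omega$.

So (5) is at most $W\alpha+\Omega+\beta\omega$. Adding (4) for $\sigma^+$ gives (3). □

For comparison, Theorem 2 of [12] bounds the error of a lifted equilibrium by
$$\max_i\Big\{2\tilde\epsilon_i^R+W\sum_{t\in\mathcal H_i}\tilde\epsilon^0_t\Big\}+2W\sum_{t\in\mathcal H_0}\tilde\epsilon^0_t.\tag{6}$$
The term $\tilde\epsilon_i^R$ aggregates $|u_i(x)-u_i(g(x))|$ by maximizing at player nodes and averaging at nature nodes. For $t\in\mathcal H_0$, the term $\tilde\epsilon^0_t$ is the reach-weighted $\ell_1$ distance between the cell masses and the abstract probabilities. For $t\in\mathcal H_i$, it measures errors in beliefs. To obtain a guarantee independent of the strategies, they propose maximizing over the players' actions.

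Take $B=\emptyset$. Then $\epsilon_i^R\le\tilde\epsilon_i^R$. At finite and transparent stages, $\|p_t-\hat p_t\|_1$ is exactly the $\ell_1$ distance just described. On the games of [12], Theorem 2 thus gives the strategy-independent form of (6), with the first sum deleted and the second halved.

Taking $B$ nonempty improves the rate. Call $\Gamma$ *$M$-smooth*, for $M\ge1$, if its payoffs and densities are $C^2$ in the continuous moves and, for every continuous stage $t$ and $l\in\{1,2\}$,
$$|\partial_t^lu_i|\le MW,\qquad \sum_{r\in\mathcal H_0,\ r>t}\ \sup_{x_{<r}}\|\partial_t^lp_r(\cdot\mid x_{<r})\|_1\le M,\qquad |\partial_t^lp_t|\le M\ \text{ if }t\in\mathcal H_0.$$
Here $\partial_t$ is the derivative with respect to $x_t$.

**Corollary 3.** *Let $\Gamma$ be $M$-smooth. Give each private player stage a grid that contains $0$ and $1$ and has largest gap $h_t$. Give every other continuous stage the midpoint grid of spacing $h_t$. Then every $\epsilon'$-Nash equilibrium of $\Gamma'$ lifts to an $\epsilon$-Nash equilibrium of $\Gamma$, where*
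$$\epsilon=\epsilon'+2MW\sum_{t\text{ shared}}h_t+12M^2W\sum_{t\text{ private}}h_t^2 .$$

*Proof.* Let $B$ be the set of private stages. At a private player stage the lifted strategies never meet an off-grid move of another player, so we may take the mapping to be linear.

In a slice at $t\in B$, the players' later moves are functions of nature's later moves alone. Thus $v(z)$ is the integral of $u_i\prod_{r\in\mathcal H_0,\,r>t}p_r$ over nature's later moves. Differentiate under the integral, and integrate each term from the last stage backward. An undifferentiated density contributes a factor $1$, and a differentiated one contributes at most the supremum of its norm. Hence
$$|v'|\le2MW,\qquad |v''|\le MW+2M^2W+W(M+M^2)\le5M^2W.$$
With $h=h_t$, this gives $\omega\le2MWh$ and $\Omega\le\frac58M^2Wh^2$. At private player stages, $\Lambda=0$.

At a nature stage we have $|p-\bar p|\le Mh/2$ and $\mu_1,\mu_k\le(1+M)h$. Also $|\mu_{j+1}-\mu_j|\le Mh^2$ for $1\le j<k$. So $\beta\le\frac52Mh$.

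Taylor's theorem gives $|\mu_j/h-p(m_j)|\le Mh^2/24$, and linear interpolation of $p$ has error at most $Mh^2/8$. So $|p-q|\le Mh^2/6$ on $[m_1,m_k]$. On the remaining set, which has length $h$, we have $q=\bar p$. Hence $\alpha\le Mh^2/3$. Altogether,
$$\delta_{t,i}\le\big(\tfrac54+10+\tfrac13\big)M^2Wh^2\le12M^2Wh^2.$$

Finally, let $H=\sum_{t\text{ shared}}h_t$. Rounding moves a shared coordinate by at most $h_t/2$, so $2\epsilon_i^R\le MWH$. Rounding the history changes nature's kernels by at most $MH/2$ in total, and passing to cell masses does not increase these distances. Uniform resampling at the non-transparent shared stages adds at most $MH/2$. Thus $\epsilon^0\le MH$, and Theorem 2 gives the result. □

The bound has no further dependence on the number of players, finite actions, or labels. No such rate follows from (6). Already for one player move with payoff $u(x)=x$, every $k$-point grid has $2\tilde\epsilon^R\ge1/k$.

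## 5. DISCRETIZATION ALGORITHMS

### 5.1 The optimization problem

We now ask for the smallest error attainable with a given number of points. Fix integers $S,P\ge0$ with $S+P\ge1$, and a smoothness exponent $\gamma\in[1,2]$. Let $\mathcal C(S,P,\gamma)$ be the class of games with the following properties.

- There are $S$ shared and $P$ private continuous stages.
- Nature's moves are independent of the history, and are uniform at continuous stages.
- As a function of any one continuous move, each payoff is $2$-Lipschitz, and differs from its chord by at most $h^\gamma$ on every interval of length $h$.

The case $\gamma=1$ is the Lipschitz class, and $\gamma=2$ corresponds to bounded second derivatives.

A discretization *has at most $N$ points* if at most $N$ vectors of continuous moves are compatible with each sequence of finite moves. For product grids this means $\prod_t|G_t|\le N$.

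In lower bounds we allow more general schemes than in Section 2.3. The retained points may depend on the payoffs and on the mover's information, and they need not form a product. Nature's probabilities are arbitrary. A player may map what she sees to an information set of $\Gamma'$ by any randomized rule that fixes the information sets of $\Gamma'$.

### 5.2 Optimal discretizations

**Theorem 4.** *Let $d=S+P/\gamma$, and let $N\ge1$ be an integer.*

1. *Every game in $\mathcal C(S,P,\gamma)$ has a product discretization with at most $N$ points, independent of its payoffs, such that every Nash equilibrium of $\Gamma'$ lifts with error at most $28\,dN^{-1/d}$.*
2. *Some two-player zero-sum game in $\mathcal C(S,P,\gamma)$ has the following property. For every discretization with at most $N$ points and every mapping, every lifted profile has error at least $dN^{-1/d}/700$. The game can be chosen with all continuous moves made by nature, or with all of them made by Player 1.*

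*Proof.* *Upper bound.* Put $K=N^{1/d}$. Give each shared stage $\lfloor K\rfloor$ points and each private stage $k=\lfloor K^{1/\gamma}\rfloor$ points. The product of the sizes is at most $N$. Since nature ignores the history, $\epsilon^0=0$, and slices are averages of payoffs with all other moves fixed. So $\omega\le2h$ and $\Omega\le h^\gamma$. The stages contribute to Theorem 2 as follows.

- A shared stage uses the midpoint grid. It contributes at most $2/\lfloor K\rfloor\le4/K$ to $2\epsilon_i^R$.
- If $k=1$, then $K<4$. We treat private stages in the same way, each at a cost of $2\le8/K$.
- If $k\ge2$, a private player stage goes in $B$ with $k$ equally spaced points, including $0$ and $1$. Then $h=1/(k-1)\le3K^{-1/\gamma}$, so $\delta\le9/K$.
- If $k\ge2$, a private nature stage goes in $B$ with $h=1/k\le\frac32K^{-1/\gamma}$. Here $\alpha=0$ and $\beta=h$, so $\delta\le2h^\gamma+4h^2\le14/K$.

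There are $S+P\le2d$ continuous stages, so the total is at most $28d/K$.

*Lower bound: preliminaries.* On the cube $Q=[0,1]^{S+P}$, define
$$\rho(x,c)=\sum_{t\text{ shared}}|x_t-c_t|+\sum_{t\text{ private}}|x_t-c_t|^\gamma,\qquad \eta=\frac{d}{4e}(2N)^{-1/d}.$$
We use the volume argument from quantization theory [8]. Since $\int_{\mathbb R}e^{-|s|^\gamma}ds\le2$, the ball $\{x:\rho(x,c)\le\eta\}$ has volume at most
$$e^d\int_{\mathbb R^{S+P}}e^{-d\rho(x,c)/\eta}\,dx\le e^d\,2^{S+P}(\eta/d)^d\le(4e\eta/d)^d=\frac1{2N}.\tag{7}$$
Since $d\ge1/2$, we have $\eta/16\ge dN^{-1/d}/(256e)\ge dN^{-1/d}/700$. It therefore suffices to show that the two regrets sum to at least $\eta/8$. This sum is Player 1's payoff when she best responds, minus her payoff when Player 2 best responds.

Both games use the following *test* of a point $c$ named by Player 1. Player 2 sees $c$ and the shared coordinates of $x$, and chooses a sign $y_t\in\{-1,1\}$ for each shared coordinate. Player 1 then pays
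$$\sum_{t\text{ shared}}y_t(x_t-c_t)+\sum_{t\text{ private}}|x_t-c_t|^\gamma .$$
The payment is at most $\rho(x,c)$, and Player 2 can force equality.

The payment is affine with slope $\pm1$ in each shared coordinate. In a private coordinate its derivative is bounded by $2$ and varies by at most $4h^{\gamma-1}$ on an interval of length $h$. The distance from the chord is at most $h/4$ times this variation. Both games therefore lie in $\mathcal C(S,P,\gamma)$.

*Lower bound: nature moves.* Choose a finite set $A\subset Q$ such that every $x$ has some $c\in A$ with $\rho(x,c)\le\eta/4$. Nature draws $x$ uniformly from $Q$. Player 1 sees $x$, names a point $c\in A$, and is tested. She can guarantee $-\eta/4$.

Under a lifted strategy, the law of $c$ given $x$ is a mixture of at most $N$ fixed laws, one for each retained point. Let $\bar c_j$ be their means. Since $\rho$ is convex in $c$,
$$\mathbb E[\rho(x,c)\mid x]\ge\min_j\rho(x,\bar c_j).$$
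By (7), the right side exceeds $\eta$ on at least half of $Q$. Player 2 can therefore hold the lifted strategy to at most $-\eta/2$. The regrets sum to at least $\eta/4$.

*Lower bound: player moves.* By (7), fewer than $2N$ balls cannot cover $Q$. We can thus greedily choose a set $A$ of $2N$ points with pairwise $\rho$-distances greater than $\eta$. Since $\rho(c,c')\le2\rho(x,c)+2\rho(x,c')$, each $x$ satisfies $\rho(x,c)\le\eta/4$ for at most one $c\in A$.

Player 2 secretly selects an $N$-element subset $A_0\subset A$. Player 1 chooses $x\in Q$ and then learns $A_0$. She either stops with payoff $0$, or names a point $c\in A_0$, receives $\eta/4$, and is tested.

She can guarantee $\eta/8$ by drawing $x$ uniformly from $A$, naming $c=x$ if $x\in A_0$, and stopping otherwise. A lifted strategy uses at most $N$ values of $x$, so at most $N$ points of $A$ are within $\eta/4$ of a value that it uses. By selecting $A_0$ among the other points, Player 2 holds that strategy to at most $0$. The regrets sum to at least $\eta/8$. □

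For $\gamma=2$, the allocation rule is simple: if shared stages receive $K$ points each, private stages should receive about $\sqrt K$. For fixed $S$ and $P$, reaching error $\epsilon$ takes $\Theta(\epsilon^{-(S+P/2)})$ points in the worst case, whereas (6) calls for order $\epsilon^{-(S+P)}$. The lower-bound games have quadratic payoffs when $\gamma=2$, so assuming more derivatives cannot improve the exponent.

The endpoints matter at private player stages. The midpoint grid minimizes the bound of [12] for Lipschitz games (their Theorem 4). Its true error is nevertheless $1/(2k)$ for the payoff $u(x)=x$.

### 5.3 Randomized mappings

Theorem 4 with $P=0$ shows that randomized mappings cannot improve the worst-case order over all games with shared moves. They do help when $\Lambda_t$ is small, that is, when the observer's reply has little effect on the slope of the mover's payoff.

**Proposition 5.** *There is a two-player zero-sum game with one continuous move and payoffs affine in that move for which the following hold.*

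1. *With the grid $\{0,1\}$ and the linear mapping, every Nash equilibrium of $\Gamma'$ lifts to an exact Nash equilibrium.*
2. *With any $k$-point grid and any deterministic mapping, every lifted profile has error at least $1/(4k)$.*

*Proof.* Player 1 chooses $x\in[0,1]$ and then a sign $\theta\in\{-1,1\}$. Player 2 sees only $x$ and chooses $y\in\{0,1\}$. Player 1 receives $\theta(x-y)$.

Her slices have the form $v(z)=\theta(z-y)$. They are affine, and changing Player 2's strategy only adds a constant. Thus $\Omega=\Lambda=0$, and Theorem 2 gives the first claim.

Under a deterministic mapping, $\mathbb E[y\mid x]$ takes at most $k$ values. Some $x\in[0,1]$ is at distance at least $1/(2k)$ from all of them. Playing this $x$ with the appropriate sign earns Player 1 at least $1/(2k)$. Player 2 can hold any strategy to $0$ by choosing $y=1$ with probability $x$. The regrets therefore sum to at least $1/(2k)$. □

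This game satisfies Definition 1 of [12], so the separation holds within the class for which the question was asked.

## 6. APPLICATIONS

In a simultaneous-move Bayesian game, each type and each action is known only to its owner. Suppose that the payoffs and the conditional type densities are smooth. By Corollary 3, every equilibrium of the discretized game then has error $O(1/k^2)$. Types may be correlated and values interdependent.

The jamming games of DeBruhl et al. [5] are one of the applications proposed in [12]. Consider the version with continuous power levels, in which each side receives its own noisy reading of the other's power. Every continuous stage is private. With smooth payoffs and noise densities on bounded intervals, Corollary 3 halves the exponent of $1/\epsilon$ in the required size of the tree. The same holds for smoothly parameterized versions of the robust planning games of Chen and Bowling [4], where only the adversary sees the sampled parameters.

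Signaling games illustrate the randomized mapping. A sender with one of finitely many types $\theta$ chooses $x$, and a receiver sees $x$ and chooses $y$ from a finite set. Let the sender's payoff be $b(\theta,y)-c(\theta,x)$, with $c$ twice differentiable in $x$. The reply does not affect the slope in $x$, so $\Lambda=0$. Although the move is shared, Theorem 2 bounds the error of every lifted equilibrium by $h^2\sup|\partial_x^2c|/8$.

## 7. RELATION TO ABSTRACTION PRACTICE IN POKER

The linear mapping is the randomized arithmetic mapping from the poker literature [7]. Proposition 5 gives one theoretical reason to randomize, but it does not show that this mapping is the right one for poker. A bet is a shared move, and the slope of the bettor's payoff depends on whether the opponent calls. So $\Lambda_t$ is of first order, and our bound gives no quadratic rate for bet sizes. Stack limits also change the shape of the subtree after a bet, as noted in [12]. Our model does not remove that obstacle.

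## 8. CONCLUSIONS

We proved a solution-quality bound for discretized extensive-form games that sharpens the bound of Kroer and Sandholm and allows more general information structures. In smooth games, every move known to at most one player contributes only a second-order error. For the classes $\mathcal C(S,P,\gamma)$, we determined the optimal worst-case error up to an absolute constant, including its dependence on the number of continuous moves. We also showed that randomized mappings can outperform every deterministic mapping, although they cannot change the worst-case order for shared moves.

Our use of randomized mappings is limited to moves with one observer, because several observers who round independently may disagree about the abstract history. Which additional structure permits second-order bounds in that setting remains open.
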